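\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{mydef}[theorem]{Definition}
\def\H{{\mathcal H}}
\def\O{{\mathcal O}}
\def\F{{\mathcal F}}
\def\N{{\mathcal N}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\II{{\mathrm{II}}}
\DeclareMathOperator{\tr}{tr}

\title{The spectrum of the Bayesian error covariance in nonlinear deterministic systems with small observation noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the covariance of the exact Bayesian filter for a smooth, nonlinear, deterministic model on a compact invariant set, in finite dimension or in a Hilbert space with compact tangent dynamics. The prior is an ergodic invariant measure, the system is uniformly detectable, and the observation noise is Gaussian of size $\sigma\to0$. The filter has run for much longer than $\log(1/\sigma)$ steps, and all estimates hold in probability. If $d_0$ Lyapunov exponents are non-negative, then for every $K$ the variance left outside the leading $\binom{d_0+K}{K}-1$ directions is $O(\sigma^{2K+2})$. For Sinai--Ruelle--Bowen measures without zero exponents we obtain exact asymptotics. The eigenvalues form groups of orders $\sigma^2,\sigma^4,\sigma^6,\dots$, the eigenspaces converge to the osculating spaces of the unstable manifold, and the constants are explicit. After a longer spin-up the same holds for such measures of exponentially expansive flows. Finally, starting from any estimate of accuracy $\sigma$, we construct an ensemble of $\binom{d_0+K}{K}$ model runs whose affine span contains the truth up to $o(\sigma^K)$. In the case without zero exponents above, no smaller ensemble can do so when the $K$th osculating space has its largest possible dimension $\binom{d_0+K}{K}-1$.
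\end{abstract}

\section{Introduction}

A filter combines a dynamical model with noisy, incomplete measurements and returns the conditional law of the present state. In geophysical data assimilation the state has millions of components, and the covariance of this law is represented by a small ensemble of model runs. It therefore matters how close the covariance is to a matrix of low rank.

Trevisan and her collaborators proposed that, for a deterministic (perfect) chaotic model, the relevant rank is the number $d_0$ of non-negative Lyapunov exponents. Assimilation in the unstable subspace (AUS) rests on this hypothesis \cite{TU,TP}. Gurumoorthy, Grudzien, Apte, Carrassi and Jones \cite{GGACJ} established it for linear time-varying models: all but $d_0$ eigenvalues of the Kalman covariance tend to zero. Bocquet et al.\ \cite{Boc} identified the limiting covariance, and Cheng, Sanz-Alonso and Waniorek \cite{CSW} have recently obtained time-uniform guarantees for ensemble filters with linear perfect models. The paper \cite{GGACJ} ends by asking how its result extends to nonlinear dynamics, and what low dimensional approximations of the uncertainty are possible.

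For nonlinear models with observation noise of size $\sigma$, Sanz-Alonso and Stuart \cite{SS} bound the mean trace of the covariance by $C\sigma^2$. Judd and Smith \cite{JS} relate the states that past observations cannot distinguish to the unstable set, and Paulin et al.\ \cite{PJCB} study the support of the filter. For uniformly hyperbolic maps, Olja\v{c}a, Kuna and Br\"ocker \cite{OKB} prove that the filter is stable and absolutely continuous in the unstable direction, and Gonz\'alez-Tokman and Hunt \cite{GTH} prove accuracy of an ensemble filter that spans the unstable subspace. These results do not give the individual eigenvalues of the covariance. Experiments indicate that the linear count is incomplete \cite{Ng}, and Palatella and Trevisan \cite{PT} improved AUS by adding a direction for each pair of leading Lyapunov vectors.

We show that, as $\sigma\to0$, rank deficiency is the first step of a hierarchy. Under the standing assumptions of Section~\ref{sec:setup}, our results are the following.

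Theorem~\ref{thm:upper} holds for every ergodic measure, with or without zero exponents. It states that the covariance is within $O(\sigma^{2K+2})$ of its truncation to rank $\binom{d_0+K}{K}-1$, whatever the dimension of the state space.

Theorem~\ref{thm:exact} concerns Sinai--Ruelle--Bowen (SRB) measures without zero exponents. The eigenvalues fall into groups of orders $\sigma^{2j}$. The first group is given by the rank deficient Kalman covariance of \cite{GGACJ,Boc}. The $j$th is the image of its $j$th tensor power under the $j$th fundamental form of the unstable manifold. Theorem~\ref{thm:flow} extends this to exponentially expansive flows observed for a very long time. For the fully observed Lorenz system the three eigenvalues have exact orders $\sigma^2$, $\sigma^4$ and $\sigma^6$.

Corollary~\ref{cor:lower} and Theorem~\ref{thm:ensemble} determine the ensemble size. In the setting of Theorem~\ref{thm:exact}, when the osculating spaces are as large as $d_0$ allows, exactly $\binom{d_0+K}{K}$ members are needed for the affine span of an ensemble to contain the truth up to $o(\sigma^K)$. For $K=1$ this is the familiar $d_0+1$. For $K=2$ it adds $d_0(d_0+1)/2$ directions, in agreement with the pair count of \cite{PT}.

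Several ingredients have classical sources. Graded eigenvalues occur in local principal component analysis of curves and attractors \cite{BINR,AV} and in flat limits of kernel matrices \cite{BU}. Our Gaussian limit adapts the usual proof of the Bernstein--von Mises theorem \cite{vdV}, and our ensemble is a higher order form of breeding \cite{TK}.

Section~\ref{sec:not} fixes notation. Sections~\ref{sec:setup}--\ref{sec:replica} contain the assumptions and the preliminary estimates. The upper bound is proved in Section~\ref{sec:upper}, the exact asymptotics in Section~\ref{sec:exact}, and the results on ensembles in Section~\ref{sec:ensemble}. Examples follow in Section~\ref{sec:examples}. Section~\ref{sec:flows} treats flows and Section~\ref{sec:disc} discusses the limits of the results. Two geometric lemmas are proved in the appendices.

\section{Notations}\label{sec:not}

The state space $\H$ is a real separable Hilbert space of dimension $d\le\infty$. The eigenvalues of a positive semidefinite trace class operator $Z$ are $\lambda_1(Z)\ge\lambda_2(Z)\ge\cdots$. Limits are taken as $\sigma\to0$, and $O_P$, $o_P$ denote orders in probability. A quantity is $O(\sigma^\infty)$ if it is $O(\sigma^M)$ for every $M$. A sequence $t_n$ is \emph{tempered} if $t_n=O(e^{\epsilon n})$ for every $\epsilon>0$.

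\begin{mydef}[Osculating spaces]\label{def:osc}
Let $E\subset\H$ have finite dimension $k$, let $\psi_1$ be its inclusion in $\H$, and for $j\ge2$ let $\psi_j:E\to\H$ be a homogeneous polynomial of degree $j$. Put $\O_0=\{0\}$ and
\[
\O_j=\operatorname{span}\big(\psi_1(E)\cup\dots\cup\psi_j(E)\big),\qquad r_j=\dim\O_j\le\binom{k+j}{j}-1 .
\]
Let $Q_j$ be the orthogonal projection onto $\O_j\ominus\O_{j-1}$, and $Q_{>j}$ the one onto $\O_j^\perp$. The $j$th fundamental form is the symmetric $j$-linear map $\II_j$ with $\II_j(u,\dots,u)=j!\,Q_j\psi_j(u)$.
\end{mydef}

The bound on $r_j$ counts the non-constant monomials of degree at most $j$. If the $\psi_j$ are the Taylor terms of a parametrized submanifold, these are its classical osculating spaces and fundamental forms. They do not depend on the parametrization.

\begin{mydef}\label{def:S}
If $e_1,\dots,e_k$ is a basis of $E$ and $P=\sum_ie_ie_i^*$, let
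\begin{equation}\label{eq:S}
S_j=\frac1{j!}\sum_{i_1,\dots,i_j=1}^k\II_j(e_{i_1},\dots,e_{i_j})\,\II_j(e_{i_1},\dots,e_{i_j})^*=\frac1{j!}\,\II_j\,P^{\otimes j}\,\II_j^* .
\end{equation}
\end{mydef}

Thus $S_1=P$, and $S_j$ is positive definite on $\O_j\ominus\O_{j-1}$.

\section{Nonlinear maps}

\subsection{Set up and assumptions}\label{sec:setup}

Let $\Lambda\subset\H$ be compact, and let $f$ and $h$ be $C^\infty$ maps from a neighbourhood of $\Lambda$ to $\H$ and $\R^q$. We assume that $f$ maps $\Lambda$ bijectively onto itself, and that $Df(x)$ is injective and compact for $x\in\Lambda$. Let $\nu$ be an ergodic invariant probability measure on $\Lambda$.

Subscripts count steps \emph{backward} from the analysis time, so $x_n=f^{-n}(x)$. The true state $X$ has law $\nu$, and the observations are
\begin{equation}\label{eq:obs}
Y_n=h(X_n)+\sigma\xi_n,\qquad 0\le n\le N ,
\end{equation}
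where the $\xi_n\sim\N(0,I)$ are independent of each other and of $X$. The window $N=N(\sigma)$ may be infinite, and we assume
\begin{equation}\label{eq:window}
N/\log(1/\sigma)\to\infty .
\end{equation}
The \emph{analysis error covariance} $\Delta$ is the covariance of $X$ given $Y=(Y_n)_{n\le N}$. By stationarity, this describes the exact filter started from the prior $\nu$ and run through $N+1$ observations. There is no upper bound on $N$, so the results are uniform in time after the spin-up.

Finally we assume \emph{uniform detectability}: there are $c>0$ and $0<\theta<1$ such that
\begin{equation}\label{eq:detect}
|x-x'|\le c\sum_{n\ge0}\theta^n|h(x_n)-h(x'_n)|\qquad\text{for all }x,x'\in\Lambda .
\end{equation}
All these assumptions remain in force throughout the paper.

Condition \eqref{eq:detect} holds if some delay map $x\mapsto(h(x_0),\dots,h(x_k))$ has a Lipschitz inverse on $\Lambda$. This is the nonlinear form of the observability assumed in \cite{GGACJ}.

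It also holds whenever $h$ records sufficiently many coordinates in an orthonormal basis. Indeed, compactness of $\Lambda$ and of $Df$ makes the set of quotients $(f(x)-f(x'))/|x-x'|$ precompact. Their unobserved parts therefore have norm at most $1/2$ once enough coordinates are observed. This gives $|x-x'|\le|h(x)-h(x')|+\frac12|x_1-x_1'|$, which can be iterated.

\subsection{Oseledets' theorem and its higher order terms}

Let $d_0$ and $d_+$ be the numbers of non-negative and of positive Lyapunov exponents of $\nu$. Both are finite. The multiplicative ergodic theorem in Hilbert space \cite{Ruelle,LianYoung} provides a number $\lambda>0$ and two measurable invariant splittings $\H=E(x)\oplus F(x)$:
\begin{itemize}
\item the \emph{unstable-neutral splitting}, with $\dim E=d_0$, for which we set $(\lambda_E,\lambda_F)=(0,\lambda)$;
\item the \emph{unstable splitting}, with $\dim E=d_+$, for which we set $(\lambda_E,\lambda_F)=(\lambda,0)$.
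\end{itemize}
In both, $E$ is the span of the leading backward Lyapunov vectors. Write $E_n=E(x_n)$, $F_n=F(x_n)$, and let $\Pi_n$ project onto $E_n$ along $F_n$. Put $A_n=Df(x_n)$ and $B_{n,k}=Df^k(x_{n+k})$. By $B_{n,k}^{-1}$ we mean the inverse of the restriction $E_{n+k}\to E_n$. For almost every $x$ and every $\epsilon>0$ there is $C$ such that, for $n,k\ge0$,
\begin{equation}\label{eq:met}
\|\Pi_n\|\le Ce^{\epsilon n},\quad
\|B_{n,k}|_{F_{n+k}}\|\le Ce^{\epsilon(n+k)-\lambda_Fk},\quad
\|B_{n,k}^{-1}\|\le Ce^{\epsilon(n+k)-\lambda_Ek}.
\end{equation}

The next two lemmas hold for either splitting and for any such $x$. The first is the usual power series construction of an invariant manifold. No convergence of the series is needed.

\begin{lemma}\label{lem:jets}
There are homogeneous polynomials $\psi_{n,j}:E_n\to F_n$ of degree $j\ge2$, measurable in $x$ and tempered in $n$, with the following property. For $K\ge1$ put $\psi_n^K=\sum_{j=2}^K\psi_{n,j}$ and define the defect
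\[
w_n^K(v)=(I-\Pi_n)v-\psi_n^K(\Pi_nv).
\]
Then there is a tempered sequence $t_n$ such that, for $|v|$ below a constant independent of $n$ and for $v'=f(x_n+v)-x_{n-1}$,
\begin{equation}\label{eq:onestep}
|w_{n-1}^K(v')-A_nw_n^K(v)|\le t_n\big(|v|\,|w_n^K(v)|+|v|^{K+1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $g_n$ be the Taylor polynomial of degree $K$ of $v\mapsto v'$. We require that $w^K_{n-1}(g_n(u+\psi_n^K(u)))$ have no terms of degree at most $K$ in $u\in E_n$. The linear term vanishes by invariance of $E$. In degree $j\ge2$ the requirement reads
\[
\psi_{n-1,j}(A_nu)=A_n\psi_{n,j}(u)+a_{n,j}(u).
\]
Here $a_{n,j}:E_n\to F_{n-1}$ does not depend on $K$. It is a polynomial expression in $\Pi_{n-1}$, the derivatives of $f$ at $x_n$, and the $\psi_{n,i},\psi_{n-1,i}$ with $i<j$. By induction on $j$ it is tempered, and by \eqref{eq:met} the series
\[
\psi_{n,j}=\sum_{k\ge1}B_{n,k-1}\,a_{n+k,j}\circ B_{n,k}^{-1}
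\]
converges to a tempered solution.

The polynomial $p=w^K_{n-1}\circ g_n-A_nw_n^K$ has tempered coefficients and no constant or linear term. Write $v=v^\circ+w_n^K(v)$, where $v^\circ=u+\psi_n^K(u)$ and $u=\Pi_nv$. Up to tempered factors, $|p(v^\circ)|\le|v|^{K+1}$ by construction, and $|p(v)-p(v^\circ)|\le|v|\,|w_n^K(v)|$ because $Dp(0)=0$. Finally $|v'-g_n(v)|\le C|v|^{K+1}$, since each derivative of $f$ is bounded on some uniform neighbourhood of the compact set $\Lambda$.
\end{proof}

\begin{lemma}\label{lem:shadow}
Fix $K$ and $c_1>0$, and let $0\le n'\le n\le c_1\log(1/\delta)$. Suppose that the points $x_m+v_m$, $n'\le m\le n$, form an orbit segment of $f$ with $|v_m|\le\delta$. Then, uniformly over such segments as $\delta\to0$,
\[
|w^K_{n'}(v_{n'})|\le\delta^{-o(1)}\big(e^{-\lambda_F(n-n')}|w^K_n(v_n)|+\delta^{K+1}\big).
\]
\end{lemma}

\begin{proof}
On $F_m$ use the norm $\|w\|_m=\max_{0\le k\le m}e^{\lambda_Fk}|B_{m-k,k}w|$. It satisfies $\|A_mw\|_{m-1}\le e^{-\lambda_F}\|w\|_m$. For $m\le c_1\log(1/\delta)$ every tempered sequence is at most $\delta^{-o(1)}$, and \eqref{eq:met} gives $|w|\le\|w\|_m\le\delta^{-o(1)}|w|$. Hence \eqref{eq:onestep} yields
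\[
\|w^K_{m-1}(v_{m-1})\|_{m-1}\le\big(e^{-\lambda_F}+\delta^{1-o(1)}\big)\|w^K_m(v_m)\|_m+\delta^{K+1-o(1)} .
\]
Iterating at most $c_1\log(1/\delta)$ times proves the claim.
\end{proof}

From now on $\O_j$, $r_j$, $Q_j$ and $\II_j$ are the objects of Definition~\ref{def:osc} for $E(X)$ and $\psi_j=\psi_{0,j}$, evaluated at the true state.

\subsection{Detectability and replicas of the truth}\label{sec:replica}

\begin{mydef}
A \emph{replica} is a random point $X'\in\Lambda$, depending on $\sigma$, such that $(X',Y)$ has the same law as $(X,Y)$. We write $v_n=X'_n-X_n$ and $\xi_n'=(Y_n-h(X_n'))/\sigma$.
\end{mydef}

The main example is the \emph{posterior sample}, which is drawn from the law of $X$ given $Y$, conditionally independently of $X$. Its covariance given $(X,Y)$ is $\Delta$.

\begin{lemma}\label{lem:moments}
Every replica has the following properties.
\begin{itemize}
\item[(a)] For each $p\ge1$, $\E|v_n|^p\le C_p\sigma^p$ for all $n\le N/2$ and small $\sigma$.
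\item[(b)] If $L\le N/2$ is at most a fixed power of $1/\sigma$, then $\max_{n\le L}|v_n|\le\sigma^{1/2}$ outside an event of probability $O(\sigma^\infty)$.
\item[(c)] $g(X')-g(X)=o_P(1)$ for every Borel map $g$ from $\Lambda$ to a separable normed space.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:detect},
\[
|v_n|\le c\sigma\sum_{k\le N-n}\theta^k\big(|\xi_{n+k}|+|\xi'_{n+k}|\big)+C\theta^{N/2}.
\]
Each $\xi'_n$ is standard Gaussian, and $\theta^{N/2}\le\sigma$ for small $\sigma$ by \eqref{eq:window}. This gives (a). Part (b) follows from Markov's inequality with $p$ large. Part (c) follows from Lusin's theorem, because $X$ and $X'$ both have law $\nu$ and $X'-X=o_P(1)$.
\end{proof}

\subsection{Rank deficiency to every order}\label{sec:upper}

A small amount of posterior mass far from the truth could dominate the small eigenvalues of $\Delta$. The next estimate excludes this. It uses the constants of \eqref{eq:met} along the true orbit only, so nothing is needed about their distribution.

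\begin{proposition}\label{prop:conc}
For the unstable-neutral splitting, every replica and every $K\ge1$,
\begin{equation}\label{eq:conc}
\E\big[\,|w_0^K(X'-X)|^2\ \big|\ X,Y\big]=O_P(\sigma^{2K+2}).
\end{equation}
\end{proposition}

\begin{proof}
Put $\delta=\sigma^{1/2}$, $K'=2K+2$ and $L=\lceil K'\lambda^{-1}\log(1/\delta)\rceil$. Let $\mathcal E$ be the event that $|v_n|\le\delta$ for $n\le L$. Its complement has probability $O(\sigma^\infty)$. Since $|w_L^{K'}(v_L)|\le\delta^{1-o(1)}$ on $\mathcal E$, Lemma~\ref{lem:shadow} gives a threshold $\sigma_0(X)>0$ such that
\begin{equation}\label{eq:good}
|w_0^{K'}(v_0)|\le\sigma^{K+1}\qquad\text{on }\mathcal E,\text{ if }\sigma<\sigma_0(X).
\end{equation}
As $\Lambda$ is bounded, we always have $|w_0^{K'}(v_0)|\le C(X)$ and $|w_0^K(v_0)-w_0^{K'}(v_0)|\le C(X)|v_0|^{K+1}$. So, for $\sigma<\sigma_0(X)$,
\[
|w_0^K(v_0)|\le C(X)\big(\sigma^{K+1}+|v_0|^{K+1}+\mathbf 1_{\mathcal E^c}\big).
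\]
The bracket has mean square $O(\sigma^{2K+2})$ by Lemma~\ref{lem:moments}. Markov's inequality, applied to its conditional mean square, gives \eqref{eq:conc}.
\end{proof}

\begin{theorem}\label{thm:upper}
Under the assumptions of Section~\ref{sec:setup}, let $d_0$ be the number of non-negative Lyapunov exponents of $\nu$, and use the unstable-neutral splitting. For every $K\ge1$,
\begin{equation}\label{eq:upper}
\sum_{k\ge\binom{d_0+K}{K}}\lambda_k(\Delta)\ \le\ \sum_{k>r_K}\lambda_k(\Delta)\ \le\ \tr\big(Q_{>K}\Delta Q_{>K}\big)=O_P(\sigma^{2K+2}).
\end{equation}
\end{theorem}

\begin{proof}
The inequalities follow from the bound on $r_K$ and Ky Fan's principle. Let $X'$ be a posterior sample. Since $v_0-w_0^K(v_0)\in\O_K$, we have $|Q_{>K}v_0|\le|w_0^K(v_0)|$. The trace is the total variance of $Q_{>K}v_0$ given $(X,Y)$, so it is bounded by \eqref{eq:conc}.
\end{proof}

For $K=1$ this is the nonlinear counterpart of the collapse proved in \cite{GGACJ}: the variance orthogonal to the unstable-neutral subspace is $O_P(\sigma^4)$.

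\subsection{Characterization of the eigenvalues and eigenspaces}\label{sec:exact}

Exact asymptotics require information on how $\nu$ is spread along unstable manifolds.

\begin{mydef}\label{def:srb}
An \emph{unstable disc} is a $C^\infty$ embedding $\gamma$ of the closed unit ball of $\R^{d_+}$, with image in $\Lambda$, such that the maps $\gamma_n=f^{-n}\circ\gamma$ are $C^\infty$ and $\sup\|D\gamma_n\|$ decays exponentially. The measure $\nu$ is \emph{SRB} if $d_+\ge1$ and $X$ can be realized as $\gamma(V)$, where $\gamma$ is a random unstable disc and $V$ has a density $\rho$ conditionally on $\gamma$.
\end{mydef}

This is the usual requirement of absolutely continuous conditional measures on unstable manifolds \cite{LY,BlY}, in the form we need. We take the noise independent of $(\gamma,V)$. In this subsection $\nu$ is SRB and we use the unstable splitting.

Apply Lemma~\ref{lem:shadow} to the orbit of $\gamma(V+z)$, with $\delta=C|z|$ and $n$ a large multiple of $\log(1/\delta)$. It gives
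\[
|w_0^K(\gamma(V+z)-X)|\le|z|^{K+1-o(1)}.
\]
Thus the disc is tangent to $E=E(X)$, and the $\psi_j$ are its Taylor terms as a graph over $E$. In particular $\O_j$ and $\II_j$ are the osculating spaces and fundamental forms of the unstable manifold at $X$.

Define
\begin{equation}\label{eq:P}
G_n=Dh(X_n)B_{0,n}^{-1},\qquad P=\Big(\sum_{n\ge0}G_n^*G_n\Big)^{-1},\qquad m=\sum_{n\le N}PG_n^*\xi_n .
\end{equation}
The maps $G_n:E\to\R^q$ decay exponentially. Differentiating \eqref{eq:detect} along the disc gives $|u|\le c\sum\theta^n|G_nu|$, so the inverse exists on $E$. We extend $P$ by zero on $E^\perp$. Formula \eqref{eq:P} is the information form of the stationary Kalman covariance of rank $d_+$ for the tangent linear model with unit noise. The vector $m$ is a function of $(X,Y)$, and it converges almost surely to the full sum $m_\infty$.

\begin{lemma}\label{lem:gauss}
Suppose that $\nu$ is SRB with no zero exponent. Let $X'$ be a posterior sample and $U=\Pi_0(X'-X)/\sigma$. In probability, the law of $U$ given $(X,Y)$ converges to $\N(m_\infty,P)$, weakly and with all moments.
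\end{lemma}

\begin{proof}
The two splittings coincide, so \eqref{eq:conc} holds for the unstable one. This is the only use of the hypothesis on the exponents.

\emph{Step 1.} Let $X'$ be any replica, and let $m'$ be the vector $m$ computed from $(X',Y)$. We claim that
\begin{equation}\label{eq:mm}
U=m-m'+o_P(1).
\end{equation}
Fix $n$. Moving the analysis time back $n$ steps and using \eqref{eq:conc} with $K=1$ gives $(I-\Pi_n)v_n=O_P(\sigma^2)$. Also $v_0=B_{0,n}v_n+O_P(\sigma^2)$. Hence $v_n/\sigma=B_{0,n}^{-1}U+o_P(1)$, and
\[
\xi_n'=\xi_n-G_nU+o_P(1).
\]
By Lemma~\ref{lem:moments}(c), the operators $PG_n^*$ at $X'$ and at $X$ differ by $o_P(1)$. The terms with $n\le L$ therefore contribute $\sum_{n\le L}PG_n^*G_nU+o_P(1)$ to $m-m'$. The remaining terms of $m$ tend to zero in probability as $L\to\infty$, uniformly in $\sigma$. So do those of $m'$, which have the same law. Since $U=O_P(1)$ and $\sum_nPG_n^*G_n$ is the identity on $E$, \eqref{eq:mm} follows.

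\emph{Step 2.} Draw $V'$ from the law of $V$ given $(\gamma,Y)$, conditionally independently of $V$. Then $\gamma(V')$ is a replica. Since $\gamma$ is bi-Lipschitz, $z=(V'-V)/\sigma$ is $O_P(1)$. By Bayes' formula (and the Cameron--Martin theorem if $N=\infty$), the density of $z$ given $(\gamma,V,Y)$ is proportional to
\[
\frac{\rho(V+\sigma z)}{\rho(V)}\exp\sum_{n\le N}\Big(\langle\xi_n,H_n(z)\rangle-\tfrac12|H_n(z)|^2\Big),
\]
where $H_n(z)=\sigma^{-1}\big(h(\gamma_n(V+\sigma z))-h(\gamma_n(V))\big)$.

Almost surely $V$ is a Lebesgue point of $\rho$ with $\rho(V)>0$, so the first factor tends to $1$ in $L^1_{\rm loc}$. The functions $H_n$ converge locally uniformly to $G_nD\gamma(V)z$, and are bounded by $C\vartheta^n|z|$ for some $\vartheta<1$. The exponent therefore converges locally uniformly to
\[
\langle P^{-1}m_\infty,u\rangle-\tfrac12\langle P^{-1}u,u\rangle,\qquad u=D\gamma(V)z .
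\]
Together with $z=O_P(1)$, this shows that the conditional law of $u$ converges to $\N(m_\infty,P)$ in total variation, in probability.

For this replica $U=u+o_P(1)$. By \eqref{eq:mm}, the law of $m'$ given $(\gamma,V,Y)$ converges to $\N(0,P)$. That law is the law of $m$ given $(\gamma,Y)$. Thus, for each $a\in\H$,
\[
\E\big[e^{i\langle a,m\rangle}\,\big|\,\gamma,Y\big]-e^{-\langle a,Pa\rangle/2}\to0\quad\text{in }L^1 .
\]
Now condition on $Y$ alone. By Lemma~\ref{lem:moments}(c) for a posterior sample, $\E[g(X)\mid Y]-g(X)\to0$ in $L^1$ for every bounded Borel $g$. We conclude that
\begin{equation}\label{eq:char}
\E\big[e^{i\langle a,m\rangle}\,\big|\,Y\big]\to e^{-\langle a,Pa\rangle/2}\quad\text{in probability.}
\end{equation}

\emph{Step 3.} For a posterior sample, the law of $m'$ given $(X,Y)$ is the law of $m$ given $Y$. By \eqref{eq:mm} and \eqref{eq:char}, the conditional characteristic function of $U$ converges at each $a$ to that of $\N(m_\infty,P)$. All conditional moments of $U$ are $O_P(1)$ by Lemma~\ref{lem:moments}(a). The convergence is therefore locally uniform on the finite dimensional space $E$, and the moments converge as well.
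\end{proof}

\begin{theorem}\label{thm:exact}
Under the assumptions of Section~\ref{sec:setup}, suppose that $\nu$ is SRB and has no zero Lyapunov exponent. Let $\O_j$, $r_j$ and $\II_j$ belong to the unstable manifold at $X$, and define $S_j$ by \eqref{eq:S} with $P$ from \eqref{eq:P}. Then, for all $j,k\ge1$:
\begin{itemize}
\item[(i)] on the event $r_{j-1}<k\le r_j$,
\[
\sigma^{-2j}\lambda_k(\Delta)\ \longrightarrow\ \lambda_{k-r_{j-1}}(S_j)>0\qquad\text{in probability};
\]
\item[(ii)] the span of the first $r_j$ eigenvectors of $\Delta$ makes an angle $O_P(\sigma)$ with $\O_j$;
\item[(iii)] on the event $k>\sup_jr_j$, we have $\lambda_k(\Delta)=O_P(\sigma^M)$ for every $M$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $K$ and a posterior sample $X'$. On $\O_K$ put
\[
D=\sum_{j\le K}\sigma^jQ_j,\qquad Z=\sum_{j\le K}\sigma^{-j}Q_j(X'-X),\qquad p(u)=\sum_{j\le K}Q_j\psi_j(u).
\]
We have $X'-X=\sum_{i\le K}\sigma^i\psi_i(U)+w_0^K(v_0)$, and $Q_j\psi_i=0$ for $i<j$. By \eqref{eq:conc}, $Z-p(U)$ is $O_P(\sigma)$ in conditional $L^2$ norm. Lemma~\ref{lem:gauss} shows that, given $(X,Y)$,
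\begin{equation}\label{eq:Z}
Z\to p(W)\quad\text{in law and with second moments},\qquad W\sim\N(m_\infty,P).
\end{equation}

For non-zero $a\in\O_K$ the polynomial $\langle a,p\rangle$ is non-constant, because $Q_j\psi_j(E)$ spans the range of $Q_j$. Hence the covariance $C$ of $p(W)$ is positive definite on $\O_K$. The compression $\Delta_K$ of $\Delta$ to $\O_K$ is the conditional covariance of $DZ$, so
\[
(1-o_P(1))\,DCD\le\Delta_K\le(1+o_P(1))\,DCD .
\]

Factor $C=LSL^*$ in the blocks $Q_1,\dots,Q_K$, with $L$ unit lower triangular and $S$ block diagonal. By Lemma~\ref{lem:schur}, $S=S_1\oplus\dots\oplus S_K$ almost surely. The $(i,j)$ block of $DLD^{-1}$ carries the factor $\sigma^{i-j}$, so $DLD^{-1}=I+O(\sigma)$. Since
\[
DCD=(DLD^{-1})\,(DSD)\,(DLD^{-1})^*,
\]
the min-max principle shows that each eigenvalue of $\Delta_K$ is $1+o_P(1)$ times the corresponding eigenvalue of $DSD=\bigoplus_j\sigma^{2j}S_j$.

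The square roots of the eigenvalues of $\Delta$ and $\Delta_K$ are the singular values of $\Delta^{1/2}$ and $\Delta^{1/2}(I-Q_{>K})$. By \eqref{eq:upper} they differ by $O_P(\sigma^{K+1})$. This proves (i) for $j\le K$.

For a unit eigenvector $e$ with eigenvalue $\lambda_k(\Delta)$, where $k\le r_j$, we have $\lambda_k(\Delta)|Q_{>j}e|^2\le\tr(Q_{>j}\Delta Q_{>j})$. Now (i) and \eqref{eq:upper} give $|Q_{>j}e|=O_P(\sigma)$, which proves (ii). Part (iii) is contained in \eqref{eq:upper}.
\end{proof}

By Lemma~\ref{lem:generic}, for any $K$ an arbitrarily small change of the state variables makes $r_j=\min\{d,\binom{d_0+j}{j}-1\}$ for all $j\le K$. The count and the powers of $\sigma$ in Theorem~\ref{thm:upper} are therefore sharp.

\subsection{Ensemble size and assimilation in the unstable subspace}\label{sec:ensemble}

An ensemble filter without localization seeks the state in the affine span of its members. We now determine how close this span can come to the truth.

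\begin{corollary}\label{cor:lower}
Under the hypotheses of Theorem~\ref{thm:exact}, suppose that $r_K\ge r$ almost surely. Let $\mathcal A$ be the affine span of at most $r$ points, computed in any way from $Y$ and independent randomness. Then
\[
\lim_{\eta\to0}\ \limsup_{\sigma\to0}\ \Pr\big(\operatorname{dist}(X,\mathcal A)\le\eta\sigma^K\big)=0 .
\]
\end{corollary}

\begin{proof}
The probability is unchanged if $X$ is replaced by a posterior sample $X'$. Condition on $X$, $Y$ and $\mathcal A$. Since $\dim\mathcal A<r_K$, some unit vector $a\in\O_K$ is orthogonal to the directions of $\mathcal A$. Then $\operatorname{dist}(X',\mathcal A)\ge|\langle Da,Z\rangle-b|$ for some number $b$, and $|Da|\ge\sigma^K$. The event thus places $Z$ in a slab of width at most $2\eta$.

The limit law in \eqref{eq:Z} gives no mass to any affine hyperplane, because level sets of non-constant polynomials are null. By compactness, the largest mass it gives to a closed slab of width $2\eta$ tends to zero with $\eta$. By weak convergence, this mass asymptotically bounds the corresponding one for $Z$.
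\end{proof}

The matching construction works for every ergodic $\nu$ with $d_0\ge1$. It needs a \emph{guide}, meaning estimates $\tilde x_n$ computed from $Y$ with $|\tilde x_n-X_n|=O_P(\sigma)$ uniformly for $n\le N/2$. The filter means are a guide by Lemma~\ref{lem:moments}. So are the observations themselves if $h$ is the identity.

Index the members by $\beta\in\mathbb Z_{\ge0}^{d_0}$ with $\beta_1+\dots+\beta_{d_0}\le K$. There are $\binom{d_0+K}{K}$ such nodes, and values at them determine a unique polynomial of degree at most $K$. Write $\mathbf e_i$ for the unit multi-indices. Let $\Omega:\R^{d_0}\to\H$ have independent columns with a fixed non-degenerate Gaussian law, independent of everything else.

Put $T=\lceil\epsilon\log(1/\sigma)\rceil$. Start at step $n=JT$ with $x^\beta=\tilde x_n+\sigma\Omega\beta$, and repeat the following cycle $J$ times.
\begin{enumerate}
\item Forecast the members to step $n'=n-T$, obtaining $\hat x^\beta=f^T(x^\beta)$.
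\item Choose an isometry $R$ from $\R^{d_0}$ onto the span of the vectors $\hat x^{\mathbf e_i}-\hat x^0$, and put $z^\beta=R^*(\hat x^\beta-\tilde x_{n'})/\sigma$.
\item Let $\Gamma$ be the $\H$-valued polynomial of degree at most $K$ with $\Gamma(z^\beta)=\hat x^\beta$. The new members are $x^\beta=\Gamma(\beta)$.
\end{enumerate}
Each new member is an affine combination of the forecasts. No derivative of $f$ is used.

\begin{theorem}\label{thm:ensemble}
Under the assumptions of Section~\ref{sec:setup}, let $d_0\ge1$, $K\ge1$ and $\eta>0$. Choose $\epsilon$ small enough and then a fixed integer $J\ge K/(\lambda\epsilon)$. For any guide, the scheme is well defined with probability tending to one, and the affine span $\mathcal A$ of its $\binom{d_0+K}{K}$ final members satisfies
\[
\operatorname{dist}(X,\mathcal A)=o_P(\sigma^{K+1-\eta}).
\]
\end{theorem}

\begin{proof}
Write $a\lesssim a'$ if $a=O_P(\sigma^{-t}a')$ for every $t>0$. Tempered quantities at steps $n\le JT$ are $\lesssim1$. Since $J$ is fixed, such bounds may be multiplied from one cycle to the next. Take $\omega\ge\lambda$ with $\|Df\|\le e^\omega$ near $\Lambda$, assume $\epsilon\le1/(8\omega)$, and put $b=\sigma^{-\omega\epsilon}$. Then $\sigma^2b^2\le\sigma^{1+\lambda\epsilon}$.

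Let $v^\beta=x^\beta-X_n$ and $\mathcal D=\max_\beta|w_n^K(v^\beta)|$. We show inductively that at the start of each cycle there is an affine map $\alpha:E_n\to\R^{d_0}$ with
\begin{equation}\label{eq:ind}
|v^\beta|\lesssim\sigma,\qquad\alpha(\Pi_nv^\beta)=\beta+o_P(1),\qquad|\alpha(0)|+\sigma\|D\alpha\|\lesssim1 .
\end{equation}
This holds initially, because $\Pi_n\Omega$ is almost surely invertible and the norm of its inverse has a law independent of $n$. Note that \eqref{eq:ind} implies $\mathcal D\lesssim\sigma$.

\emph{Forecast.} During the forecast the members stay within $\lesssim\sigma b$ of the truth. The vectors $\hat v^\beta=\hat x^\beta-X_{n'}$ satisfy $|\hat v^\beta-B_{n',T}v^\beta|\lesssim\sigma^2b^2$. By \eqref{eq:met} and Lemma~\ref{lem:shadow},
\begin{equation}\label{eq:fc}
|(I-\Pi_{n'})\hat v^\beta|\lesssim\sigma^{1+\lambda\epsilon},\qquad
|w_{n'}^K(\hat v^\beta)|\lesssim\sigma^{\lambda\epsilon}\mathcal D+(\sigma b)^{K+1}.
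\end{equation}
The map $\alpha'=\alpha\circ B_{n',T}^{-1}$ obeys the same bounds as $\alpha$, and $\alpha'(\Pi_{n'}\hat v^\beta)=\beta+o_P(1)$. Consequently a combination of the $\hat v^{\mathbf e_i}-\hat v^0$ with a unit coefficient vector has $E$-component $\gtrsim\sigma$ and $F$-component $\lesssim\sigma^{1+\lambda\epsilon}$. So $R$ is well defined, and $R^*$ restricted to $E_{n'}$ is within $o_P(1)$ of an isometry.

\emph{Interpolation weights.} Put $\zeta(v)=R^*(X_{n'}+v-\tilde x_{n'})/\sigma$, so that $z^\beta=\zeta(\hat v^\beta)$. By \eqref{eq:fc}, the affine map $\alpha'\circ(\zeta|_{E_{n'}})^{-1}$ sends $z^\beta$ to $\beta+o_P(1)$, and so it is invertible. It also sends points of size $\lesssim1$ to points of size $\lesssim1$. Lagrange polynomials are invariant under affine changes of variable and depend continuously on the nodes. Hence the Lagrange polynomials $\ell_\beta$ of the nodes $z^\beta$ exist, and $|\ell_\beta(z)|\lesssim1$ for $|z|\lesssim1$.

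\emph{Interpolation error.} By the inverse function theorem, the graph of $\psi_{n'}^K$ near the origin has a parametrization $\Xi$ on $|z|\le\sigma^{-1/2}$ with $\zeta(\Xi(z))=z$ and $\|D^j\Xi\|\lesssim\sigma^j$ for $1\le j\le K+1$. The point $\hat v^\beta-w_{n'}^K(\hat v^\beta)$ lies on this graph, so
\[
|\hat v^\beta-\Xi(z^\beta)|\lesssim|w_{n'}^K(\hat v^\beta)| .
\]
Interpolation reproduces the Taylor polynomial of $\Xi$ of degree $K$, and $|z^\beta|\lesssim b$. Therefore
\begin{equation}\label{eq:interp}
|\Gamma(z)-X_{n'}-\Xi(z)|\lesssim\sigma^{\lambda\epsilon}\mathcal D+(\sigma b)^{K+1}\qquad\text{for }|z|\lesssim1 .
\end{equation}

Taking $z=\beta$ gives \eqref{eq:ind} at step $n'$, with $\zeta|_{E_{n'}}$ as the new $\alpha$. It also shows that the new value of $\mathcal D$ is $\lesssim$ the right side of \eqref{eq:interp}. In the last cycle that right side is thus $\lesssim\sigma^{1+J\lambda\epsilon}+(\sigma b)^{K+1}\lesssim(\sigma b)^{K+1}$.

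Finally take $z=\zeta(0)$. Then $\Xi(z)=0$, while $\Gamma(z)$ is an affine combination of the points $\Gamma(\beta)$. The theorem follows once $(K+1)\omega\epsilon<\eta$.
\end{proof}

When Theorem~\ref{thm:exact} applies and $r_K=\binom{d_0+K}{K}-1$, Corollary~\ref{cor:lower} shows that no method with fewer members reaches accuracy $o_P(\sigma^K)$.

\subsection{Two examples}\label{sec:examples}

Consider the two dimensional Navier--Stokes equations on the torus with a smooth steady force. The time-one map is smooth, is bijective on the compact global attractor, and has injective compact derivative \cite{Temam}. Theorems~\ref{thm:upper} and \ref{thm:ensemble} therefore apply to its ergodic measures, at any Reynolds number, once sufficiently many Fourier modes are observed.

Next let $f(x,y)=(1-ax^2+y,bx)$ be the H\'enon map, at parameters for which Benedicks and Young \cite{BY} construct an SRB measure. The exponents are non-zero. Observing the first coordinate gives \eqref{eq:detect}, since $y$ is $b$ times the previous value of $x$. Let $p=\tr P$, and let $\kappa$ be the curvature of the unstable curve at $X$. Theorem~\ref{thm:exact} gives
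\[
\sigma^{-2}\lambda_1(\Delta)\to p,\qquad\sigma^{-4}\lambda_2(\Delta)\to\tfrac12\kappa^2p^2 .
\]
Here $\kappa\ne0$ almost surely. Otherwise, by analyticity of unstable curves and Poincar\'e recurrence, some $f^n$ with $n\ge2$ would map a segment into a line. This is impossible, because on any line the two components of $f^n$ are non-constant polynomials of different degrees.

\section{Flows}\label{sec:flows}

\subsection{Eigenvalue characterization for expansive flows}

Let $d<\infty$, and let $f$ be the time-one map of a $C^\infty$ flow $\phi^s$ that preserves $\Lambda$. The direction of the flow carries a zero exponent, which Theorem~\ref{thm:upper} counts. Under the following condition the filter learns the phase so precisely that this direction drops out at every order.

\begin{mydef}\label{def:exp}
The flow is \emph{exponentially expansive} for $\nu$ if there are a set $G$ with $\nu(G)>0$ and constants $\delta_0,C>0$ and $0<\vartheta<1$ with the following property. If $x\in G$, $x'\in\Lambda$ and $|f^kx-f^kx'|\le\delta_0$ for $|k|\le n$, then $|x'-\phi^sx|\le C\vartheta^n$ for some $s\in[-1,1]$.
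\end{mydef}

Uniformly hyperbolic basic sets have this property with $G=\Lambda$ \cite[\S1]{Bowen}.

\begin{theorem}\label{thm:flow}
Under the assumptions of Section~\ref{sec:setup}, suppose that $\nu$ is SRB, that the flow is exponentially expansive for $\nu$, and that $\sigma^MN\to\infty$ for every $M$. Then the conclusions of Theorem~\ref{thm:exact} and Corollary~\ref{cor:lower} hold for the strong unstable manifold, of dimension $d_+$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:good} for the unstable splitting, with $K'=2K+2$ and some event $\mathcal E$ whose complement has probability $O(\sigma^\infty)$. The derivation of \eqref{eq:conc}, \eqref{eq:upper}, Lemma~\ref{lem:gauss}, Theorem~\ref{thm:exact} and Corollary~\ref{cor:lower} from it is then unchanged.

Put $L=\lceil\sigma^{-2K-4}\rceil$ and
\[
g(x)=\frac{d}{ds}h(\phi^sx)\Big|_{s=0},\qquad\Psi(x)=\sum_{n\le L}\langle Y_n-h(x_n),g(x_n)\rangle .
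\]
Given $X$, the variable $\Psi(X)$ is centred Gaussian with variance $O(\sigma^2L)$, and $\Psi(X')$ has the same law as $\Psi(X)$. Let $\mathcal E$ be the event that $|\Psi(X)|,|\Psi(X')|\le\sqrt L$, and that $|v_n|,\sigma|\xi_n|\le\sigma^{1/2}$ for $n\le4L$. Its complement has probability $O(\sigma^\infty)$. We work on $\mathcal E$, with constants and thresholds for $\sigma$ that depend only on $X$.

\emph{Step 1: the replica follows the truth with a constant time lag.} An SRB measure cannot be carried by a closed orbit, because distinct points of such an orbit do not converge to each other in the past. By ergodicity, almost every point is then non-periodic. After shrinking $G$, we may assume that $s\mapsto\phi^sx$ is uniformly bi-Lipschitz on $[-1,1]$ for $x\in G$.

Let $n_0=0$, and let $n_1<n_2<\cdots$ be the positive steps at which $X_n\in G$. The ergodic theorem gives $n_i-n_{i-1}=o(n_i)$. For $n_i\le2L$, Definition~\ref{def:exp} provides $s_i$ with $|X'_{n_i}-\phi^{s_i}X_{n_i}|\le C\vartheta^{n_i}$. Iterating forward over $o(n_i)$ steps gives
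\[
|X'_n-\phi^{s_i}X_n|\le C\vartheta^{n/2}\qquad\text{for }n_{i-1}\le n\le n_i .
\]
At $n=n_{i-1}$, for $i\ge2$, this yields $|s_i-s_{i-1}|\le C\vartheta^{n_{i-1}/2}$. Let $s=s_i$ for the last $n_i\le2L$, which exceeds $L$ when $\sigma$ is small. Summing the differences, we obtain
\begin{equation}\label{eq:lag}
|X'_n-\phi^sX_n|\le C\vartheta^{n/2}\quad\text{for }n\le L,\qquad|s|\le C\sigma^{1/2}.
\end{equation}

\emph{Step 2: the lag is negligible.} By \eqref{eq:lag}, $\Psi(X')=\Psi(\phi^sX)+O(1)$. Taylor expansion gives
\[
\Psi(\phi^sX)-\Psi(X)=-s\sum_{n\le L}|g(X_n)|^2+O\big(L|s|\sigma^{1/2}\big).
\]
Moreover $\int|g|^2d\nu>0$. Otherwise, differentiating \eqref{eq:detect} along the flow would show that almost every point is an equilibrium. The ergodic theorem now gives $|s|\le CL^{-1/2}\le C\sigma^{K+2}$.

Take $n$ equal to a large multiple of $\log(1/\sigma)$. Then \eqref{eq:lag} gives $|v_n|\le C\sigma^{K+2}$. Lemma~\ref{lem:shadow} for the unstable splitting, with $\delta=\sigma^{1/2}$, yields
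\[
|w_0^{K'}(v_0)|\le\sigma^{-o(1)}\big(\sigma^{K+2}+\sigma^{K+3/2}\big),
\]
which proves \eqref{eq:good}.
\end{proof}

\subsection{The Lorenz system}

Consider
\[
\dot x=10(y-x),\qquad\dot y=28x-y-xz,\qquad\dot z=xy-\tfrac83z ,
\]
with all three variables observed and $N=\infty$. We use the following known facts, which rest on Tucker's computer-assisted theorem; see \cite{Tucker,APPV,LMP}.
\begin{itemize}
\item The attractor $\Lambda$ carries a mixing SRB measure $\nu$ with $d_+=1$.
\item There is a cross-section with integrable return time, cut into two halves by the stable manifold of the origin. Orbits leaving from different halves separate by a definite distance before they return.
\item Two points of $\Lambda$ on the section whose itineraries agree for $k$ returns, in both directions of time, are exponentially close in $k$.
\item Almost every unstable curve crosses the stable manifold of the origin transversally.
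\end{itemize}

Let $G$ consist of the points that reach the section within time $1/2$ and whose $k$th returns, forward and backward, occur within time $Ck$ for all $k$. It has positive measure for large $C$. An orbit that stays $\delta_0$-close to that of a point of $G$ for $n$ steps in both directions shares $n/C-O(1)$ symbols of its itinerary on each side. Thus Definition~\ref{def:exp} is satisfied.

We check that $r_3=3$ almost surely. If not, analyticity makes the unstable curves of a set of positive measure planar. By recurrence, a typical such curve has infinitely many planar forward images. By the inclination lemma these accumulate on the local unstable manifold of the origin, which would then be planar too.

Parametrize that manifold by $s$ with $\dot s=as$, where $a>0$ is the unstable eigenvalue. By symmetry $x,y$ are odd in $s$ and $z$ is even. The first and third equations give
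\[
x=s+c_3s^3+\cdots,\quad y=\big(1+\tfrac a{10}\big)s+\big(1+\tfrac{3a}{10}\big)c_3s^3+\cdots,\quad z=c_2s^2+\cdots,
\]
with $c_2=(1+a/10)/(2a+8/3)\ne0$. The cubic terms of the second equation then force $c_3\ne0$. The coefficient vectors of $s,s^2,s^3$ are therefore independent, a contradiction.

Let $p=\tr P$, and let $\kappa$ and $\tau$ be the curvature and torsion of the strong unstable curve at $X$. Theorem~\ref{thm:flow} gives, in probability,
\[
\frac{\lambda_1(\Delta)}{\sigma^2}\to p,\qquad
\frac{\lambda_2(\Delta)}{\sigma^4}\to\frac{\kappa^2p^2}{2},\qquad
\frac{\lambda_3(\Delta)}{\sigma^6}\to\frac{\kappa^2\tau^2p^3}{6}.
\]
All three limits are almost surely positive, and the eigenvectors converge, up to sign, to the Frenet frame of the curve.

\section{Discussion}\label{sec:disc}

In a nonlinear perfect model with small observation noise, the number $d_0$ continues to control the error covariance at every order in $\sigma$. It is the dimension of a curved surface near which the posterior lies, and it need not be the rank of the covariance. Each further power of $\sigma$ in accuracy costs one more osculating space. The number of directions required is bounded in terms of $d_0$ and the order alone.

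The results also identify which directions an AUS scheme should add. In the setting of Theorem~\ref{thm:exact}, \eqref{eq:Z} shows that appending further backward Lyapunov vectors to the unstable ones leaves a residual variance of order $\sigma^4$, unless their span happens to contain $\O_2$. Appending the curvature directions reduces it to $O_P(\sigma^6)$.

The theorems are asymptotic in $\sigma$ and take the invariant measure as prior. They hold in probability, so they do not control mean errors, which may be dominated by rare states of very large curvature. For zero exponents outside the setting of Section~\ref{sec:flows}, and for measures that are not SRB, we prove only the upper bounds. The ensemble scheme is analysed over $O(\log(1/\sigma))$ steps, so for longer runs our guarantee requires restarting it from its guide. Its performance at operational noise levels has not been tested.

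\appendix
\section{Fundamental forms and Schur complements}

The first half of the next proof is Cartan's prolongation property of fundamental forms (see \cite{GH}), adapted to density points.

\begin{lemma}\label{lem:schur}
In the proof of Theorem~\ref{thm:exact}, the diagonal blocks of $S$ are almost surely the operators \eqref{eq:S}.
\end{lemma}

\begin{proof}
Let $\F_0$ be the constants. For $j\ge1$, let $\F_j$ be the space of polynomials $\langle a,\psi_j\rangle$ on $E$ with $a\perp\O_{j-1}$. We first show that differentiation maps $\F_j$ into $\F_{j-1}$. This is clear for $j=1$, so let $j\ge2$. Identifying $E$ with $\R^{d_+}$ through $D\gamma(V)$, the elements of $\F_j$ become the forms $\langle a,D^j\gamma(V)(z,\dots,z)\rangle/j!$.

Let $\O_{j-1}(z)$ be the span of the derivatives $\partial^\beta\gamma(z)$ with $1\le|\beta|\le j-1$. Almost surely $V$ is a density point of the set on which this span has the same dimension as at $V$. Choose derivatives that form a basis at $V$, and let $R(z)$ be the orthogonal projection onto their span. It is smooth near $V$, and on that set its range is $\O_{j-1}(z)$.

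For $a\perp\O_{j-1}$ put $a(z)=(I-R(z))a$. The smooth functions $\langle a(z),\partial^\beta\gamma(z)\rangle$ vanish on a set of density one at $V$, so their gradients vanish at $V$. With $a'=-\partial_ia(V)$ this reads
\[
\langle a',\partial^\beta\gamma(V)\rangle=\langle a,\partial_i\partial^\beta\gamma(V)\rangle,\qquad1\le|\beta|\le j-1 .
\]
For $|\beta|\le j-2$ the right side is zero, so $a'\perp\O_{j-2}$. For $|\beta|=j-1$ the identity says that $\partial_i$ of the form defined by $a$ is the form in $\F_{j-1}$ defined by $a'$.

Now take $a$ in the range of $Q_j$ and put $\varphi=\langle a,\psi_j\rangle$. The $j$th block of $S$ is a Schur complement of $C$. Its quadratic form at $a$ is the squared distance from $\varphi$ to $\F_0+\dots+\F_{j-1}$ in $L^2(\N(m_\infty,P))$.

Write $P=\sum e_ie_i^*$ and $\mathcal L=\sum\partial_{e_i}^2$. The Hermite polynomial with leading term $\varphi$ is $(e^{-\mathcal L/2}\varphi)(\cdot-m_\infty)$. It is orthogonal to all polynomials of lower degree. It differs from $\varphi$ by a combination of derivatives of $\varphi$ of positive order, and these lie in $\F_0+\dots+\F_{j-1}$. Its squared norm is therefore the required squared distance. By the Wiener chaos isometry it equals
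\[
\frac1{j!}\sum_{i_1,\dots,i_j}\langle a,\II_j(e_{i_1},\dots,e_{i_j})\rangle^2=\langle a,S_ja\rangle .
\]
\end{proof}

\section{Osculating dimensions in generic coordinates}

\begin{lemma}\label{lem:generic}
Let $\nu$ be SRB and $K\ge1$. There are a bounded linear map $\ell:\H\to\R^{d_+}$ and a finite dimensional subspace $\H_0$ with the following property. For almost every sufficiently small polynomial $p:\R^{d_+}\to\H_0$ of degree at most $K$, the unstable manifolds in the variables $x+p(\ell x)$ have
\[
r_j=\min\Big\{d,\binom{d_++j}{j}-1\Big\},\qquad j\le K,
\]
at almost every point.
\end{lemma}

\begin{proof}
By Fubini's theorem, a map $\ell$ with independent non-degenerate Gaussian rows is almost surely injective on $E(x)$ for $\nu$-almost every $x$. Fix such a map, and any $\H_0$ of dimension $\min\{d,\binom{d_++K}{K}-1\}$. For small $p$ the change of variables is a diffeomorphism near $\Lambda$. It preserves the exponents, the SRB property and the assumptions of Section~\ref{sec:setup}.

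Near a typical $x$, write the unstable manifold as $\gamma(z)$ with $\ell\gamma(z)=z$. In the new variables it is $\gamma(z)+p(z)$. The partial derivatives of $p$ at $\ell x$, of orders $1$ to $K$, depend linearly on $p$ and can be prescribed arbitrarily in $\H_0$. The polynomials for which some $r_j$ falls short thus lie in a proper algebraic subset. A second use of Fubini's theorem completes the proof.
\end{proof}

\end{document}
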